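# Recovering the Transport Map from a Single Point Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-homogeneous point pattern can be modeled as the image of a stationary reference process under a smooth bijection. When the reference is Poisson, the data determine only the Jacobian determinant of this map. We show that this failure is exceptional in every dimension $d\ge2$. For every ergodic isotropic reference other than Poisson, a map in a known $C^2$-compact class can be consistently estimated, up to an affine transformation, from one increasingly dense pattern. One need only know whether the reference law is invariant under $SL_d(\mathbb R)$. For a possibly anisotropic reference with trivial tail, the only obstruction is independence of the two sides of some hyperplane. In its absence, and under a mixing and moment condition, an $s$-smooth Jacobian matrix is recovered, up to a constant matrix factor, with mean squared error $O(n^{-2s/(2s+d)}+n^{-2/d})$. Here $n$ is the order of the number of points. In the plane this rate is in general optimal.

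**Keywords:** Point Process; Measure Transport; Identifiability; Spatial Deformation; Minimax Rate

## 1. Introduction

Measure transport describes a complicated spatial object through a bijection that turns it into a simple one. Ng and Zammit-Mangion (2020) use it to model the intensity of a Poisson process, and prove that their maps approximate a large class of intensities. In their conclusion they suggest that the approach could also recover spatial properties such as anisotropy and nonstationarity. This raises the question of when the map itself can be learned from a point pattern.

Under a Poisson model it cannot. Composing the map with a volume-preserving diffeomorphism leaves the law of the data unchanged, and a triangular map is just one of many equivalent choices. Points that attract or repel each other carry more information, since a warp distorts their local arrangement. Jensen and Nielsen (2000) introduced transformed Markov point processes, and studied inference for parametric families of transformations.

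More is known for random fields, where deformation models go back to Sampson and Guttorp (1992). Guyon and Perrin (2000) estimate deformations of stationary fields within a restricted class. Anderes and Chatterjee (2009) recover a general smooth deformation of the plane from one realization of an isotropic Gaussian field, under conditions on its covariance near the origin. These results use quadratic variations. A non-Poisson point process, however, can have exactly the second-order structure of a Poisson process.

Here we determine which reference processes allow the map to be recovered, among all ergodic processes that are isotropic or have trivial tail. Recovery up to an affine transformation fails exactly when the two sides of some hyperplane are independent. For isotropic references, and for tail-trivial references with a pair correlation function, this leaves the Poisson process as the only exception. The maps range over an arbitrary known compact class, and the reference law is not modeled. Under a mixing condition we also obtain a convergence rate. To our knowledge, no such characterization was previously available.

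Some non-Poisson processes are invariant under every volume-preserving linear map, so that statistics at the scale of the interpoint distance see only the Jacobian determinant. The classification of these processes is the subject of conjectures of Frączyk and Machado (2026). We do not need a classification: we show that every ergodic one reveals the *curvature* of the map through long, thin windows.

Section 2 sets up the model and describes the obstruction. Section 3 defines the estimators and states the theorems. Section 4 gives examples, and Section 5 concludes. Proofs are in Appendix A.

## 2. Transportation of Point Processes

We introduce the model in Section 2.1, and the relevant properties of the reference process in Section 2.2.

### 2.1 Model and Loss Function

Let $d\ge2$ and $\mathcal X=[0,1]^d$. A *map* is an injective $C^1$ function $T:\mathcal X\to\mathbb R^d$ with $\det\nabla T>0$. A *reference process* is a simple stationary point process $\Phi$ on $\mathbb R^d$ with unit intensity. We observe
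$$X_n=\{x\in\mathcal X:\ \ell T(x)\in\Phi\},\qquad \ell=n^{1/d},\tag{1}$$
with $n$ known and tending to infinity. The intensity of $X_n$ is $n\det\nabla T$. For Poisson $\Phi$, this is the transport model of Ng and Zammit-Mangion (2020) with a uniform reference density.

Affine images of stationary processes are stationary, so we seek $T$ up to an affine transformation. Our loss is
$$\Delta(U,T)=\min_{A\in\mathbb R^{d\times d}}\|A\nabla U-\nabla T\|_{L^2(\mathcal X)},$$
which vanishes exactly when $T=AU+b$ for some $A$ and $b$. For maps $T,T^*$ and any $U$,
$$\Delta(T,T^*)\le C\{\Delta(U,T)+\Delta(U,T^*)\},\tag{2}$$
where $C$ depends only on bounds for $(\nabla T)^{-1}$ and $\nabla T^*$; see Appendix A.1.

### 2.2 Reference Processes That Split

Let $G$ be the closed group of invertible matrices $g$ for which $g\Phi$ has the law of $\Phi$, and let $\mathfrak g$ be its Lie algebra. Since $G$ preserves the intensity, the matrices in $\mathfrak g$ have trace zero. We say that $\Phi$

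- is *isotropic* if $G\supset SO(d)$;
- is *affinely invariant* if $G\supset SL_d(\mathbb R)$;
- has *trivial tail* if all events in $\bigcap_r\sigma(\Phi\cap\{|z|>r\})$ have probability zero or one, which implies mixing;
- *splits* if its restrictions to the two sides of some hyperplane $a^\perp$ are independent.

**Proposition 2.1.** *Suppose that $\Phi$ splits along $a^\perp$.*

*(i) Its law is invariant under $z\mapsto z+f(a^\top z)b$, for every continuous $f$ and every $b\perp a$.*

*(ii) If $\Phi$ is isotropic, or has a pair correlation function, then it is Poisson.*

Conversely, the Poisson process splits along every hyperplane. The proof is in Appendix A.1.

## 3. Identification and Estimation of the Transport Map

In Section 3.1 we define two estimators, neither of which involves the law of $\Phi$. Section 3.2 contains the identifiability theorem, and Section 3.3 the convergence rate.

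### 3.1 The Estimation Criteria

We look for the map under which the pattern appears most homogeneous. Write $\omega(\phi)=\sum_{z\in\omega}\phi(z)$ for a configuration $\omega$. Fix non-negative $\phi_j\in C_c^\infty(\mathbb R^d)$ such that each non-negative $C^1_c$ function is the $C^1$ limit of a subsequence supported in a fixed ball. Let $\chi_j$ be a smooth probability density on $d\times d$ matrices, supported within distance $1/(2j)$ of the identity $I$. Choose $\kappa_j\ge j$ larger than $\|\phi_j\|_{C^1}$, $\|\chi_j\|_{C^j}$ and $\sup\{|z|:\phi_j(z)>0\}$. Define
$$F_j(\omega)=\int e^{-\omega(\phi_j\circ B)}\chi_j(B)\,dB,\qquad \mathbf F=(e^{-\kappa_j}F_j)_{j\ge1}.$$
The vector $\mathbf F$ lies in the Hilbert space of square-summable sequences. Its expectation determines the Laplace functional of a point process, and hence its law.

Partition $\mathcal X$ into cubes of side $h=h_n$, and fix a degree $p\ge0$. In each cube, the operator $\Pi$ fits a polynomial of degree at most $p$ by least squares on the concentric *inner cube* of side $h/2$, and extends it to the whole cube. Put
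$$Y(x,A)=\mathbf F\big(\ell A(X_n-x)\big),\qquad \hat Y(\cdot,A)=\Pi Y(\cdot,A).$$
Let $\operatorname{osc}f$ denote the $L^2$ distance of $f$ from the constants. Given a class $\mathcal T$ of maps that is compact in $C^1(\mathcal X)$, our first estimator is a measurable minimizer
$$\hat T_n\in\arg\min_{U\in\mathcal T}\mathcal C_n(U),\qquad \mathcal C_n(U)=\operatorname{osc}\hat Y\big(\cdot,\nabla U(\cdot)\big).\tag{3}$$

For affinely invariant references we also examine thin curved windows. Let $e_1,\dots,e_d$ be the standard basis, and put
$$D_n=\operatorname{diag}(\ell^{-1/3},\ell^{1/3},1,\dots,1),\qquad q_c(v)=v+cv_1^2e_2 .$$
For $R\in SO(d)$ and a $C^2$ map $U$, define
$$Z(x,R,c)=\mathbf F\big(q_c(\ell D_nR(X_n-x))\big),\qquad \hat Z(\cdot,R,c)=\Pi Z(\cdot,R,c),$$
$$\Gamma_U=(\nabla U)^{-1}\nabla^2U,\qquad \gamma_U(x,R)=\tfrac12e_2^\top R\,\Gamma_U(x)[R^\top e_1,R^\top e_1].$$
When $\mathcal T$ is compact in $C^2(\mathcal X)$, our second estimator $\tilde T_n$ minimizes
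$$\mathcal C_n(U)+\Big(\int_{SO(d)}\int_{\mathcal X}\big\|\hat Z(x,R,\gamma_U(x,R))-\hat Y(x,I)\big\|^2dx\,dR\Big)^{1/2}\tag{4}$$
over $\mathcal T$.

### 3.2 Identifiability

**Theorem 3.1.** *Let $d\ge2$, and let $\Phi$ be an ergodic reference process that is isotropic or has trivial tail. Let $h\to0$ and $h\ell^{2/3}\to\infty$.*

*(i) Suppose that $\Phi$ splits. For every map $T$ there is an equally smooth map $T^*$, arbitrarily close to $T$, such that $\Delta(T,T^*)>0$ and $X_n$ has the same law under both maps for all $n$. No estimator is consistent at both.*

*(ii) Suppose that $\Phi$ does not split and is not affinely invariant. Then $\Delta(\hat T_n,T)\to0$ in probability, for every $C^1$-compact class $\mathcal T$ and every $T\in\mathcal T$.*

*(iii) Suppose that $\Phi$ does not split and is affinely invariant. Then its tail is non-trivial, and $\Delta(\tilde T_n,T)\to0$ in probability, for every $C^2$-compact class $\mathcal T$ and every $T\in\mathcal T$.*

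*If $\Phi$ is isotropic or has a pair correlation function, case (i) occurs exactly when $\Phi$ is Poisson.*

We outline the argument here; the details are in Appendices A.2–A.6.

*Sketch of proof of Theorem 3.1*

1. Near $x$, the magnified pattern resembles $\nabla T(x)^{-1}\Phi$. The limit of (3) therefore vanishes exactly when $\nabla(U\circ T^{-1})$ stays in one coset of $G$ (Lemma A.3).

2. If $\mathfrak g$ contains no non-zero nilpotent matrix, this forces $U\circ T^{-1}$ to be affine, with a linear stability estimate (Lemmas A.1 and A.2).

3. If the tail is trivial and $\mathfrak g$ contains such a matrix, then $\Phi$ splits (Lemma A.4).

4. If $\Phi$ is isotropic and $\mathfrak g$ contains such a matrix, then $\Phi$ is affinely invariant. After the stretch $D_n$, an error in the curvature of the map appears as a shear $q_c$. Invariance under one such shear forces $\Phi$ to be Poisson (Lemma A.6).

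### 3.3 Rate of Convergence

Let $\alpha_r(z)$ be the strong mixing coefficient between the restrictions of $\Phi$ to the balls $\mathbb B(0,r)$ and $\mathbb B(z,r)$. We assume that, for some finite $C$ and $k$,
$$\mathbb E\,\Phi(\mathbb B(0,1))^2<\infty,\qquad \int\alpha_r(z)\,dz\le Cr^k\quad(r\ge1).\tag{5}$$
For $s>0$, let $C^{s+1}$ consist of the functions whose derivatives of order $\lceil s\rceil$ are Hölder with exponent $s+1-\lceil s\rceil$.

**Theorem 3.2.** *(i) Let $\Phi$ have trivial tail, satisfy (5), and not split. Let $\mathcal T$ be compact in $C^1$ and bounded in $C^{s+1}$. If $p\ge\lceil s\rceil-1$ and $h\asymp n^{-1/(2s+d)}$, then*
$$\sup_{T\in\mathcal T}\mathbb E\,\Delta(\hat T_n,T)^2\le C\big(n^{-2s/(2s+d)}+n^{-2/d}\big),$$
*where $C$ may depend on $\Phi$ and $\mathcal T$, but not on $n$.*

*(ii) Let $\mathcal T$ be a small closed $C^{s+1}$ ball around the identity. There is an isotropic $\Phi$ satisfying the assumptions of (i) for which every estimator, even one that knows the law of $\Phi$, has maximal risk at least $cn^{-2s/(2s+d)}$, with $c>0$.*

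The two bounds match when $s(d-2)\le d$, and so for every $s$ in the plane. The whole Jacobian matrix is then estimated at the usual rate for an $s$-smooth intensity.

## 4. Illustrations

We now apply the theorems to some specific models.

**Cluster, hard-core and Cox processes.** Matérn hard-core processes have finite-range dependence. So do Neyman–Scott processes with a compactly supported displacement density and cluster sizes of finite variance. When they are not Poisson, both theorems apply, and the clusters may be anisotropic. Theorem 3.1(ii) also covers log-Gaussian Cox processes whose latent covariance is non-zero, continuous, isotropic and vanishing at infinity. These are ergodic, and their non-constant pair correlation function rules out affine invariance.

**An affinely invariant process.** Let $\Lambda$ be a Haar-random unimodular lattice in $\mathbb R^{d+1}$. The points $v/t$, for primitive $(v,t)\in\Lambda$ with $0<t\le1$, form the limit process of the Farey fractions (Marklof, 2012). It is stationary and affinely invariant, and is ergodic by the theorem of Howe and Moore (1979). It is not Poisson, since it contains collinear triples. After rescaling to unit intensity, it shows that case (iii) does occur.

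**Local anisotropy.** Suppose that $\Phi$ is known to be isotropic, and that case (ii) holds. One may then minimize the oscillation of $\hat Y(x,R\nabla U(x))$ over $(x,R)\in\mathcal X\times SO(d)$. By Lemmas A.2 and A.3, the limiting criterion vanishes only if $U=AT+b$ with $A^{-1}SO(d)A\subset G$. Here $\mathfrak g=\mathfrak{so}_d$ (Appendix A.6), so $A$ is a multiple of a rotation. The local directions and ratios of stretching are therefore recovered.

## 5. Conclusion

Among ergodic isotropic reference processes, the Poisson process is the only one that hides the nonlinear part of the transport map. Among references with trivial tail, the exceptions are exactly those that split. This matters for model building. A composition of triangular maps with a common variable order is triangular. That restriction merely selects a representative under a Poisson reference, but it excludes distinguishable models under the references of Theorem 3.1(ii) and (iii).

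Several questions remain. We have not treated references that are neither isotropic nor tail-trivial. We do not know whether one estimator can serve both cases (ii) and (iii). Nor have we studied the numerical minimization of (3) and (4).

## Appendix A: Proof of Results

Throughout, $C$ denotes a constant whose value may change, and $\mathbf L(A)=\mathbb E\,\mathbf F(A\Phi)$. A change of variables gives
$$F_j(A\omega)=\int e^{-\omega(\phi_j\circ B)}\chi_j(BA^{-1})|\det A|^{-d}\,dB.\tag{6}$$
For $A$ in a compact set of invertible matrices, this depends only on the points of $\omega$ in $\mathbb B(0,C\kappa_j)$. Its derivatives in $A$ of any fixed order are bounded by $C\kappa_j$. In particular, $\mathbf L$ is smooth.

### A.1 Proof of Proposition 2.1 and of (2)

By stationarity, $\Phi$ splits along every translate of $a^\perp$, so its restrictions to disjoint parallel slabs are independent. Each restriction is invariant in law under translation along $b$. This proves (i) for step functions $f$, and locally uniform approximation gives the general case.

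Under either hypothesis of (ii), almost surely no two points have the same value of $a^\top z$. In the isotropic case, this is seen by applying an independent uniform rotation. For a bounded Borel set $B$, the counting process $t\mapsto\Phi(B\cap\{a^\top z\le t\})$ thus has independent increments, unit jumps and no fixed jumps. So $\Phi(B)$ is Poisson with mean $|B|$, and $\Phi$ is Poisson by Rényi's theorem.

For (2), let $A$ and $A^*$ attain $\delta=\Delta(U,T)$ and $\delta^*=\Delta(U,T^*)$. There is $c>0$ with $\|B\nabla T\|_2\ge c|B|$ for all matrices $B$. We may assume $\delta<c/2$, since $\Delta(T,T^*)\le\|\nabla T^*\|_2$. Then $\|BA\nabla U\|_2\ge c|B|/2$ for all $B$. Hence $A$ is invertible, and $B=A^*A^{-1}$ satisfies $|B|\le2\|\nabla T^*\|_2/c$. Finally, $\|B\nabla T-\nabla T^*\|_2\le|B|\delta+\delta^*$. ∎

### A.2 Rigidity

The first lemma says that $\mathfrak g$ has trivial first prolongation, in the terminology of Kobayashi (1972).

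**Lemma A.1.** *Let $\mathfrak g$ be a Lie algebra of real traceless matrices containing no non-zero nilpotent matrix. Let $B:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ be symmetric and bilinear, with $B_v:=B(v,\cdot)\in\mathfrak g$ for all $v$. Then $B=0$.*

*Proof.* The bracket of $\mathfrak g$ with its radical consists of nilpotent matrices, and so vanishes. Thus $\mathfrak g=\mathfrak k\oplus\mathfrak z$, with $\mathfrak k$ semisimple and $\mathfrak z$ central. Moreover $\mathfrak k$ is compact, since a non-compact semisimple matrix algebra contains non-zero nilpotents.

Let $\mathfrak a$ be the span of all $B_v$, over all $v$ and all $B$ as in the statement. It is an ideal, because for $X\in\mathfrak g$ the formula $v\mapsto[X,B_v]-B_{Xv}$ defines another such $B$.

Let $W\subset\mathbb R^d$ be an irreducible $\mathfrak g$-invariant subspace. By Schur's lemma, $\mathfrak z$ acts on $W$ through a copy of $\mathbb R$ or $\mathbb C$. Hence, for a suitable inner product, each element of $\mathfrak g$ acts on $W$ as a skew operator plus a real scalar.

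For $w\in W$ we have $B_wv=B_vw\in W$, so $B_w$ maps $\mathbb R^d$ into $W$. Its trace on $W$ therefore equals its full trace, which is zero, and it is skew on $W$. The form $\langle B(w_1,w_2),w_3\rangle$ on $W$ is then symmetric in its first two arguments and skew in its last two, so it vanishes. Thus $B_w^2=0$, and so $B_w=0$. By symmetry of $B$, the ideal $\mathfrak a$ annihilates every irreducible subspace.

If $\mathfrak a\ne0$, it contains a simple ideal $\mathfrak s$ or a non-zero central element $X$. Then $\mathfrak s\mathbb R^d$, respectively $X^d\mathbb R^d$, is a non-zero invariant subspace in which $\mathfrak a$ annihilates no non-zero vector. It contains an irreducible subspace, which is a contradiction. ∎

**Lemma A.2.** *Suppose that $\mathfrak g$ contains no non-zero nilpotent matrix, and that $\mathcal T$ is $C^1$-compact. Then*
$$\Delta(U,T)\le C\operatorname{osc}\mathbf L\big(\nabla U(\nabla T)^{-1}\big)\qquad(U,T\in\mathcal T).$$

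*Proof.* Fix an invertible $A_0$, and let $\pi$ be the derivative of $B\mapsto\mathbf L(A_0B)$ at $I$. We first show that $\ker\pi\subset\mathfrak g$. The functional
$$J_X(\phi)=\mathbb E\Big[e^{-\Phi(\phi)}\sum_{z\in\Phi}\nabla\phi(z)\cdot Xz\Big]$$
is continuous under $C^1$ convergence of non-negative functions with a common compact support. If $\pi X=0$, the choice of $\phi_j$ and $\chi_j$ therefore gives $J_X(\phi)=0$ for all non-negative $\phi\in C_c^1$. Applying this to $\phi\circ e^{tX}$ shows that the Laplace functional of $e^{tX}\Phi$ is constant in $t$. So $X\in\mathfrak g$.

By Lemma A.1, the linear map $B\mapsto(\pi B_{e_1},\dots,\pi B_{e_d})$ is injective on symmetric bilinear maps. For every $C^1$ function $S$, the distribution $\nabla^2S$ is thus a fixed linear function of $\nabla(\pi\nabla S)$. On a bounded connected Lipschitz domain, the inequality of Nečas (1966) states that $\operatorname{osc}f\le C\|\nabla f\|_{H^{-1}}$. We obtain the Korn-type inequality
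$$\operatorname{osc}\nabla S\le C\operatorname{osc}\pi\nabla S.\tag{7}$$

By scaling, one constant in (7) serves all balls. The inequality also holds on $T(\mathcal X)$, and with a common constant on $T_k(\mathcal X)$ for large $k$ if $T_k\to T$ in $C^1$. To see the last assertion, subtract a linear function from $S$ so that $\nabla S$ has mean zero, and apply (7) to $S\circ T_k\circ T^{-1}$. The resulting errors are $o(1)\|\nabla S\|_2$, and are absorbed on the left.

On a small ball around $A_0$, the function $A\mapsto\mathbf L(A)-\pi(A_0^{-1}A)$ has arbitrarily small Lipschitz constant. Applying (7) to $A_0^{-1}S$ gives, on any of the domains above,
$$\operatorname{osc}\nabla S\le C\operatorname{osc}\mathbf L(\nabla S)\quad\text{whenever }\|\nabla S-A_0\|_\infty\text{ is small enough.}\tag{8}$$

Suppose now that the lemma fails. There are then $U_k\to U$ and $T_k\to T$ in $\mathcal T$ with $\Delta(U_k,T_k)>k\delta_k$, where $\delta_k$ is the corresponding oscillation. Since $\Delta$ is bounded, $\delta_k\to0$, and $\mathbf L(\nabla S)$ is constant for $S=U\circ T^{-1}$. By (8) on small balls, $\nabla S$ is locally constant, and hence equal to some $A_0$.

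Now (8) applies to $U_k\circ T_k^{-1}$ on all of $T_k(\mathcal X)$. It gives matrices $A_k\to A_0$ with $\|\nabla U_k(\nabla T_k)^{-1}-A_k\|_2\le C\delta_k$. Hence $\Delta(U_k,T_k)\le C\delta_k$, a contradiction. ∎

### A.3 Convergence of the Local Statistics

For a compact set $\mathcal K$ of invertible matrices, define
$$\varepsilon_n^2=\int_{\mathcal X}\sup_{A\in\mathcal K}\big\|\hat Y(x,A)-\mathbf L(A\nabla T(x)^{-1})\big\|^2dx.$$

**Lemma A.3.** *Let $\Phi$ be ergodic, $h\to0$ and $h\ell\to\infty$. Then $\mathbb E\varepsilon_n^2\to0$. If (5) holds, and $\mathcal T$ and $p$ are as in Theorem 3.2(i), then uniformly over $T\in\mathcal T$,*
$$\mathbb E\varepsilon_n^2\le C\{h^{2s}+(nh^d)^{-1}+\ell^{-2\min(s,1)}\}.$$

*Proof.* Let $Y_j$ be the $j$th coordinate of $Y$ without its weight $e^{-\kappa_j}$. It suffices to prove convergence for each $j$, and to prove the bound up to a fixed power of $\kappa_j$. Put
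$$Y_j^\circ(x,A)=F_j\big(A\nabla T(x)^{-1}(\Phi-\ell T(x))\big).$$
The operator $\Pi$ has a kernel bounded by $Ch^{-d}$ that integrates only over the relevant inner cube. The maps in a $C^1$-compact class are uniformly bi-Lipschitz. We bound three errors.

*Linearization.* Let $\varpi$ be the modulus of continuity of $\nabla T$. If $x$ lies in an inner cube and $C\kappa_j\le h\ell$, the boundary of $\mathcal X$ plays no role. Matching the points that enter $Y_j$ and $Y_j^\circ$ gives
$$\sup_A|Y_j-Y_j^\circ|\le C\kappa_j^2\,\varpi(C\kappa_j/\ell)\,\Phi\big(\mathbb B(\ell T(x),C\kappa_j)\big).$$
The left side is at most one, so its mean square tends to zero. Under the stronger assumptions its mean square is at most $C\kappa_j^C\ell^{-2\min(s,1)}$. When $C\kappa_j>h\ell$, we use instead $1\le(C\kappa_j)^d/(nh^d)$.

*Bias.* The mean of $Y_j^\circ(x,A)$ is the unweighted $j$th coordinate of $\mathbf L(A\nabla T(x)^{-1})$. Since $\Pi$ reproduces polynomials, it changes this mean by $o(1)$, uniformly in $x$ and $A$. In the Hölder case the change is at most $C\kappa_jh^s$.

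*Fluctuation.* By the Sobolev embedding in the variable $A$, it suffices to bound $\operatorname{Var}\{\Pi\partial_A^\beta Y_j^\circ(x,A)\}$ for $|\beta|\le d^2$, integrated over $x$ and over $A$ near $\mathcal K$. By (6), $\partial_A^\beta Y_j^\circ(y,A)=f_y(\Phi-\ell T(y))$. Here $f_y$ is bounded by $C\kappa_j$, depends only on $\mathbb B(0,C\kappa_j)$, and is continuous in $y$ in the supremum norm. Under (5) the variance is at most
$$C\kappa_j^2h^{-2d}\iint\alpha_{C\kappa_j}\big(\ell T(y)-\ell T(y')\big)\,dy\,dy'\le C\kappa_j^{2+k}(nh^d)^{-1},$$
where both integrals are over one cube.

Under ergodicity alone, replace $f_y$ by $f_x$ at a cost $o(1)$. What remains is $\int w_n(z)f_x(\Phi-z)\,dz$, with $\|w_n\|_1\le C$. A fixed translation of $z=\ell T(y)$ moves $y$ by $o(h)$, so $\|w_n(\cdot+v)-w_n\|_1\to0$ for every $v$. The variance tends to zero by the mean ergodic theorem, and dominated convergence completes the proof. ∎

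### A.4 References with Trivial Tail

A shear-invariant process in the plane can be read as a stationary line process. Papangelou (1974) and Kallenberg (1976) obtained Cox representations of such processes from regularity of their conditional intensities. The next proof uses instead the polynomial drift of nearby orbits, an idea due to Ratner (1991).

**Lemma A.4.** *If $\Phi$ has trivial tail and $\mathfrak g$ contains a nilpotent $N\ne0$, then $\Phi$ splits.*

*Proof.* Put $u_t=e^{tN}$ and $V=\ker N$. Let $\Omega$ be the Polish space of locally finite counting measures on $\mathbb R^d\setminus V$, and write $\omega^\circ\in\Omega$ for the restriction of $\omega$. The flow $u_t$ and the translations by $V$ act continuously on $\Omega$, and they commute.

The Palm distribution $P^0$ of $\Phi$ is $u_t$-invariant. So is the law $\mu$ of $\omega^\circ$ under $P^0$. The ergodic components of $\mu$ are the weak limits
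$$\nu_\xi=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\delta_{u_t\xi}\,dt,$$
which exist for $\mu$-almost every $\xi$. For $z\in V$, the measure $\nu_{\xi-z}$ is the translate of $\nu_\xi$ by $-z$. Let $H_\xi$ be the largest linear subspace of $V$ whose translations preserve $\nu_\xi$.

**Claim.** *$H_\xi\neq\{0\}$ almost surely, and the law of $H_\xi$ is purely atomic.*

Steps 1–5 prove the claim by contradiction. Step 6 deduces the lemma.

*Step 1: two cases.* If the claim fails, we can find a set $D$ with $\mu(D)>0$, defined by a condition on $\nu_\xi$, and a subspace $W\subset V$ with $H_\xi\cap W=\{0\}$ on $D$. We can also find a flow $\xi\mapsto w_t\xi-tb_\xi$ that preserves $\mu|_D$, of one of the following types.

- **Type I:** $w_t=u_t$, $b_\xi=0$ and $W=V$.
- **Type II:** $w_t=I$, and $b_\xi\in H_\xi$ is a bounded function of $\nu_\xi$. Its law is non-atomic and is carried by a coset $v+W$ with $v\in V\setminus W$.

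Type I arises with $D=\{H_\xi=\{0\}\}$. Otherwise the law of $H_\xi$ has a non-atomic part in some chart of a Grassmannian, where $V=V_1\oplus W$ and $H_\xi=\{v+J_\xi v:v\in V_1\}$. For some basis vector $v$ of $V_1$, the law of $b_\xi=v+J_\xi v$ then has a non-atomic part. Restricting to a bounded piece of that part gives type II.

*Step 2: a separating set.* Put $\theta=1/(4d^2)$ and $\epsilon=\theta/12$. For $\xi\in D$, the stabilizer of $\nu_\xi$ in $W$ is closed and contains no line, so it is discrete. After shrinking $D$, there is $r>0$ such that no element of
$$\mathcal A=\{z\in W:r\le|z|\le2r\}$$
preserves $\nu_\xi$. Now restrict $\nu_\xi$ to a small neighborhood of one of its values that lies in the support of its law. By compactness of $\mathcal A$, we may then assume that $D\cap(D-z)=\emptyset$ for all $z\in\mathcal A$.

Take a compact $K\subset D$ with $\mu(D\setminus K)<\epsilon\mu(D)$. Let $\psi_1,\psi_2,\ldots\in C_c(\mathbb R^d\setminus V)$ generate the topology of $\Omega$, and put
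$$O_m=\big\{\omega:\ \exists\,\xi\in K\text{ with }|\omega(\psi_i)-\xi(\psi_i)|<1/m\text{ for all }i\le m\big\}.$$
For some $m$, the set $O=O_m$ satisfies
$$\omega\in O,\quad \operatorname{dist}(z,\mathcal A)<1/m\quad\Longrightarrow\quad\omega-z\notin O.\tag{9}$$
Indeed, a subsequential limit of counterexamples would give $\xi\in K$ and $z\in\mathcal A$ with $\xi-z\in K$. Membership of $O$ depends only on the points in a compact subset of $\mathbb R^d\setminus V$.

*Step 3: good paths are everywhere.* A *path* is a function $\zeta(t)=w_tx+tb$, where $b=0$ in type I and $b\in v+W$ in type II. Its set of *bad times* for $\omega$ is
$$\mathcal B=\{t\ge0:w_t\omega-\zeta(t)\notin O\}.$$
The path is *good* if $\mathcal B$ has upper density less than $\epsilon$. By Birkhoff's theorem on $D$, the path $(x,b)=(0,b_{\omega^\circ})$ is good with positive Palm probability.

Goodness is unaffected by adding or removing finitely many points. Indeed, a point $y$ is seen at $w_t(y-x)-tb$, and this polynomial in $t$ either tends to infinity or is a constant in $V$.

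Fix an integer $M$. Choose balls $\mathbb B_1,\dots,\mathbb B_M\subset\mathbb B(0,1/4)$ with disjoint images in $\mathbb R^d/V$. In type I, put $E_i=\{0\}$. In type II, use non-atomicity to choose disjoint bounded Borel sets $E_1,\dots,E_M\subset v+W$, each of which contains the velocity of a good path from the origin with positive Palm probability.

By Campbell's formula, each *cell* $(k+\mathbb B_i)\times E_i$, with $k\in\mathbb Z^d$, contains a good path for $\Phi$ with positive probability. This event is analytic, hence universally measurable, and is unaffected by finite changes. It therefore agrees almost surely with a tail event, and so has probability one. Note that two paths from distinct cells have either a non-constant difference, or a constant difference of length at least $1/2$.

*Step 4: drift.* Call a path *regular at time $t$* if $|\mathcal B\cap[t,t+\tau]|\le\theta\tau/3$ for all $\tau>0$. We show that there is $\delta\in(0,1/2)$, independent of $M$, such that any two paths with non-constant difference that are regular at $t$ are at least $\delta$ apart at that time.

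Let $P(s)$ be their difference at time $t+s$, a polynomial of degree at most $d$. Suppose that $|P(0)|<\delta<r$, and let $\tau$ be the first time at which $|P|=2r$. Markov's inequality for polynomials gives $|P'|\le4d^2r/\tau$ on $[0,\tau]$. Hence $r\le|P|\le2r$ on $[(1-\theta)\tau,\tau]$.

In type II, $P(s)$ is within $\delta$ of $W$. In type I, $NP(s)=P'(s)$, and $\tau\to\infty$ uniformly as $\delta\to0$, so again $P(s)$ is close to $W$. For small $\delta$, (9) shows that every time in $[t+(1-\theta)\tau,t+\tau]$ is bad for one of the two paths. This contradicts their regularity.

*Step 5: counting.* Choose $\tau_0$ so large that each cell, with probability at least $1/2$, contains a path with $|\mathcal B\cap[0,\tau]|\le\epsilon\tau$ for all $\tau\ge\tau_0$. By stationarity, one $\tau_0$ serves all cells.

Such a path is regular for at least half of the times in $[0,\tau_0]$. Indeed, an interval that starts there and has length at least $\tau_0$ has bad fraction at most $2\epsilon<\theta/3$. By the one-sided Hardy–Littlewood inequality, shorter intervals exclude a set of starting times of measure at most $(3/\theta)2\epsilon\tau_0=\tau_0/2$.

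Consider the $ML^d$ cells with $k\in\{1,\dots,L\}^d$. In some realization, at least half of them contain such a path. At some $t\le\tau_0$, at least $ML^d/4$ of these paths are regular. Their positions are $\delta$-separated by Step 4. They lie within a distance independent of $L$ from the parallelepiped $w_t[0,L]^d$, which has volume $L^d$. Letting $L\to\infty$ gives $M|\mathbb B(0,\delta/2)|\le4$. As $M$ was arbitrary, the claim follows.

*Step 6: splitting.* By the claim, almost every $\nu_\xi$ is preserved by a translation $z$ from a fixed countable subset of $V\setminus\{0\}$. Fix such a $z$. Since $\Phi$ is mixing, the empirical laws of $\omega,\omega-z,\omega-2z,\dots$ converge weakly to the law of $\Phi$ almost surely. This property of $\omega$ is invariant under all translations, so it also holds $P^0$-almost surely. Restrict to $\mathbb R^d\setminus V$ and integrate against a $z$-invariant component. This shows that almost every $\nu_\xi$ is the law of $\Phi^\circ$.

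The flow $u_t$ fixes $\omega|_V$. Averaging over $t$ therefore shows that, under $P^0$, the configuration $\omega^\circ$ is independent of $\omega|_V$ and has the law of $\Phi^\circ$. Also, $\Phi^\circ=\Phi$ almost surely.

Take a hyperplane containing $V$, and non-negative $\phi,\psi\in C_c$ supported strictly on opposite sides of it. Put $\Lambda(t)=\mathbb Ee^{-\Phi(t\phi+\psi)}$. Campbell's formula and the independence just proved give
$$\Lambda'(t)=-\Lambda(t)\int\phi(x)\,\mathbb E^0\exp\Big\{-t\sum_{z\in\omega\cap V}\phi(x+z)\Big\}\,dx .$$
Thus $\Lambda(1)/\Lambda(0)$ does not depend on $\psi$, and so equals $\mathbb Ee^{-\Phi(\phi)}$. The two sides are independent. ∎

### A.5 Affinely Invariant References

The following is a standard mixing property of the kind studied by Howe and Moore (1979).

**Lemma A.5.** *Let $\Phi$ be ergodic and affinely invariant, and let $f_1,f_2$ be square-integrable functionals. Then $\operatorname{Cov}\{f_1(\Phi),f_2(g\Phi+v)\}\to0$ as $|v|\to\infty$, uniformly over $g\in SL_d(\mathbb R)$.*

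*Proof.* Let $\mathsf E$ be the projection-valued spectral measure of the translations, acting on centered functionals. It has no mass at zero, by ergodicity. Its null sets are preserved by $SL_d(\mathbb R)$, which is transitive on $\mathbb R^d\setminus\{0\}$. So $\mathsf E$ is absolutely continuous.

By approximation, we may assume that $f_1$ and $f_2$ have spectrum in a ball $\mathbb B$. The covariance is then bounded by $\|\mathsf E(\mathbb B\cap g^\top\mathbb B)f_1\|\,\|f_2\|$. This tends to zero as $g\to\infty$, because $|\mathbb B\cap g^\top\mathbb B|\to0$. For $g$ in a compact set, the Riemann–Lebesgue lemma applies. ∎

The next lemma generates many symmetries from a few shears, in the spirit of Andersén and Lempert (1992).

**Lemma A.6.** *Let $\Phi$ be ergodic and affinely invariant. If the law of $a\Phi$ is invariant under $q_c$, for some $a>0$ and $c\ne0$, then $\Phi$ is Poisson.*

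*Proof.* Let $\mathcal G$ be the group of homeomorphisms that preserve the law of $a\Phi$. It is closed under locally uniform convergence of maps and their inverses. We act only on the first two coordinates.

Composing $q_c$ with a quarter turn shows that $\mathcal G$ contains the area-preserving map $\Theta(v_1,v_2)=(v_2+cv_1^2,-v_1)$. The first coordinate of $\Theta^m$ is a polynomial $P_m$. It equals $c_mv_1^k$ plus terms of lower degree, where $k=2^m$ and $c_m\ne0$.

Translation along $e_2$ is the Hamiltonian flow of the function $v_1$. By conjugation and a change of time, $\mathcal G$ contains the Hamiltonian flow of $b^{-k}P_m(bv_1,v_2/b)$ for every $b>0$. As $b\to\infty$, these polynomials converge to $c_mv_1^k$, whose flow is complete. Continuous dependence for differential equations now shows that $\mathcal G$ contains $v\mapsto v+tv_1^{k-1}e_2$ for all real $t$.

The translates of $v_1^{k-1}$ span the polynomials of degree less than $k$. So $\mathcal G$ contains $v\mapsto v+f(v_1)e_2$ for every polynomial $f$, and hence for every continuous $f$.

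Let $\phi,\psi\in C_c$ be non-negative and supported in $\{v_1<0\}$ and $\{v_1>0\}$, respectively. Choose $f$ equal to $0$ over the first support and to $t$ over the second. Then
$$\mathbb Ee^{-(a\Phi)(\phi+\psi)}=\mathbb E\big[e^{-(a\Phi)(\phi)}e^{-(a\Phi+te_2)(\psi)}\big].$$
By Lemma A.5, the right side factorizes as $t\to\infty$. So $\Phi$ splits, and it is Poisson by Proposition 2.1(ii). ∎

### A.6 Proof of Theorem 3.1

**(i)** Take $T^*=T+t(a^\top T)^2b$, with $0\ne b\perp a$ and $t\ne0$ small. Then $\Delta(T,T^*)>0$. Replacing $T$ by $T^*$ in (1) amounts to applying a shear from Proposition 2.1(i) to $\Phi$, so the law of $X_n$ is unchanged. By (2), no estimator is consistent at both maps.

**(ii)** If the tail is trivial, Lemma A.4 shows that $\mathfrak g$ contains no non-zero nilpotent. If $\Phi$ is isotropic, then $\mathfrak g$ is $\mathfrak{so}_d$ or $\mathfrak{sl}_d$, because $SO(d)$ acts irreducibly on traceless symmetric matrices. The second possibility is excluded by assumption, so again $\mathfrak g$ contains no non-zero nilpotent.

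Let $\mathcal K$ contain all $\nabla U(x)$ with $U\in\mathcal T$ and $x\in\mathcal X$. Since $\mathcal C_n(T)\le\varepsilon_n$, Lemma A.2 gives
$$\Delta(\hat T_n,T)\le C\{\mathcal C_n(\hat T_n)+\varepsilon_n\}\le2C\varepsilon_n.\tag{10}$$
Lemma A.3 completes this case.

**(iii)** The tail is non-trivial by Lemma A.4. To find the limit of (4), fix $R$ and put
$$a(x)=(\det\nabla T(x))^{-1/d},\qquad \Psi_x=D_nR\,\nabla T(x)^{-1}(\Phi-\ell T(x)).$$
By affine invariance, $\Psi_x$ has the law of $a(x)\Phi$.

Let $x$ lie in an inner cube, and let $x+w/\ell$ be a data point with $|w|=O(\ell^{1/3})$. Write $v=D_nRw$. By Taylor's theorem, the corresponding point of $\Psi_x$ is
$$v+(2\ell)^{-1}D_nR\,\Gamma_T(x)[w,w]+o(1).$$
This differs from $v$ by $O(1)$, and for bounded $v$ it equals $q_{\gamma_T(x,R)}(v)+o(1)$. Since $T$ is bi-Lipschitz and $h\ell^{2/3}\to\infty$, this accounts for all points of either pattern in any fixed bounded set.

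The unweighted coordinate $Z_j(x,R,c)$ therefore differs from
$$Z_j^\circ(x,R,c)=F_j\big(q_{c-\gamma_T(x,R)}\Psi_x\big)$$
by $o(1)$ times the number of points of $\Psi_x$ in a bounded set. This holds uniformly in $x$ and in bounded $c$, and that number has bounded mean.

For $x,x'$ in one inner cube, $a(x')^{-1}\Psi_{x'}$ is the image of $a(x)^{-1}\Psi_x$ under an affine map of determinant one. The translation part of this map has length at least $C^{-1}\ell^{2/3}|x-x'|$. The functionals $\omega\mapsto F_j(q_c(a\omega))$, for $(a,c)$ in a compact set, form a compact subset of $L^2$. Lemma A.5 and $h\ell^{2/3}\to\infty$ thus give $\operatorname{Var}\Pi Z_j^\circ\to0$.

The mean of $Z_j^\circ$ is continuous in $(x,c)$ and does not depend on $n$. Its Lipschitz constant in $c$ has bounded mean, so a finite net makes the convergence uniform over bounded $c$. By dominated convergence and Lemma A.3, the criterion (4) converges in probability, uniformly over $\mathcal T$, to the continuous function
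$$\operatorname{osc}\mathbf L\big(\nabla U(\nabla T)^{-1}\big)+\Big(\iint\big\|\mathbb E\mathbf F\big(q_{\gamma_U-\gamma_T}(a\Phi)\big)-\mathbb E\mathbf F(a\Phi)\big\|^2dx\,dR\Big)^{1/2}.$$

This limit vanishes at $U=T$. Suppose that it vanishes at $U$. Comparing intensities in the first term shows that $\det\nabla U/\det\nabla T$ is constant. Since $\Phi$ is not Poisson, the second term and Lemma A.6 show that $\gamma_U=\gamma_T$ everywhere.

Hence $B=\Gamma_U-\Gamma_T$ has $B(v,v)$ parallel to $v$ for all $v$. It follows that $B(v,v)=\beta(v)v$ for a linear form $\beta$. Taking traces,
$$\tfrac{d+1}{2}\beta(v)=\operatorname{tr}B_v=\partial_v\log\frac{\det\nabla U}{\det\nabla T}=0 .$$
So $B=0$, and $\partial_v\{\nabla U(\nabla T)^{-1}\}=\nabla U\,B_v(\nabla T)^{-1}=0$. Thus $\Delta(U,T)=0$. Consistency of $\tilde T_n$ follows from the compactness of $\mathcal T$.

The last sentence of the theorem follows from Proposition 2.1(ii). ∎

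### A.7 Proof of Theorem 3.2

Part (i) follows from (10) and Lemma A.3, since $\ell^{-2s}\le h^{2s}$ for large $n$.

For (ii), take a Poisson process of intensity $1/2$, and give each point $y$ a partner $y+z$. The displacements $z$ are independent, with a radial, compactly supported density $f$ whose square root is Lipschitz. The resulting process is isotropic and has finite-range dependence, so it has trivial tail and satisfies (5). Its pair correlation function is $1+f$, so it does not split.

Let $h\asymp n^{-1/(2s+d)}$, and let $\psi\ne0$ be smooth with compact support in $(0,1)^d$. For binary $\vartheta=(\vartheta_k)$ indexed by the $h^{-d}$ cubes, put
$$T_\vartheta(x)=x+\eta h^{s+1}\sum_k\vartheta_k\psi(x/h-k)\,e_1,\qquad x\in\mathbb R^d .$$
For a small constant $\eta>0$, the restrictions of these maps to $\mathcal X$ lie in $\mathcal T$.

Every $\nabla T_\vartheta$ integrates to $I$ over $\mathcal X$. The matrix attaining $\Delta(T_\vartheta,T_{\vartheta'})$ is therefore within $\Delta(T_\vartheta,T_{\vartheta'})$ of $I$. Consequently
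$$\Delta(T_\vartheta,T_{\vartheta'})^2\ge c\|\nabla T_\vartheta-\nabla T_{\vartheta'}\|_2^2\ge c'h^{2s+d}\sum_k|\vartheta_k-\vartheta'_k|.\tag{11}$$

The data are a function of the pulled-back ordered pairs. These form a Poisson process on $\mathbb R^{2d}$ with intensity
$$\rho_\vartheta(x,x')=\tfrac12n^2f\big(\ell T_\vartheta(x')-\ell T_\vartheta(x)\big)\det\nabla T_\vartheta(x)\det\nabla T_\vartheta(x').$$
Changing one coordinate of $\vartheta$ changes $\sqrt{\rho_\vartheta}$ by at most $Cnh^s$, on a set of measure at most $Ch^d/n$. The Hellinger affinity of the two Poisson laws is thus
$$\exp\Big\{-\tfrac12\int(\sqrt{\rho_\vartheta}-\sqrt{\rho_{\vartheta'}})^2\Big\}\ge\exp(-Cnh^{2s+d}),$$
which is bounded away from zero. By Assouad's lemma (Tsybakov, 2009, Chapter 2), every estimator of $\vartheta$ has maximal expected Hamming error at least $ch^{-d}$.

Given any estimator $U$, choose $\hat\vartheta$ to minimize $\Delta(U,T_{\hat\vartheta})$. Then (2) and (11) give $\max_\vartheta\mathbb E\Delta(U,T_\vartheta)^2\ge ch^{2s}$. ∎

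## References

Anderes, E. and Chatterjee, S. (2009). Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Annals of Statistics*, 37:2324–2350.

Andersén, E. and Lempert, L. (1992). On the group of holomorphic automorphisms of $\mathbb C^n$. *Inventiones Mathematicae*, 110:371–388.

Frączyk, M. and Machado, S. (2026). $\mathrm{ASL}_n(\mathbb Z)$ invariant random subsets of $\mathbb Z^n$. arXiv:2605.16921.

Guyon, X. and Perrin, O. (2000). Identification of space deformation using linear and superficial quadratic variations. *Statistics & Probability Letters*, 47:307–316.

Howe, R. E. and Moore, C. C. (1979). Asymptotic properties of unitary representations. *Journal of Functional Analysis*, 32:72–96.

Jensen, E. B. V. and Nielsen, L. S. (2000). Inhomogeneous Markov point processes by transformation. *Bernoulli*, 6:761–782.

Kallenberg, O. (1976). On the structure of stationary flat processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 37:157–174.

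Kobayashi, S. (1972). *Transformation Groups in Differential Geometry*. Springer, Berlin.

Marklof, J. (2012). Fine-scale statistics for the multidimensional Farey sequence. arXiv:1207.0954.

Nečas, J. (1966). Sur les normes équivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercivité des formes formellement positives. In *Équations aux Dérivées Partielles*. Presses de l'Université de Montréal.

Ng, T. L. J. and Zammit-Mangion, A. (2020). Non-homogeneous Poisson process intensity modeling and estimation using measure transport. arXiv:2007.00248.

Papangelou, F. (1974). The conditional intensity of general point processes and an application to line processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 28:207–226.

Ratner, M. (1991). On Raghunathan's measure conjecture. *Annals of Mathematics*, 134:545–607.

Sampson, P. D. and Guttorp, P. (1992). Nonparametric estimation of nonstationary spatial covariance structure. *Journal of the American Statistical Association*, 87:108–119.

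Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
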